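# Implicit Regularization without Independence: Gradient Descent and the Price of Adaptivity in Entrywise Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Unregularized gradient descent completes a well-conditioned, incoherent $n\times n$ matrix of rank $r$ with small error in every entry, given $d=\mathrm{poly}(r,\log n)$ independent samples per row. The known proofs use leave-one-out arguments, which need independence. We ask what survives when sampling decisions depend on earlier observations.

For well-conditioned, incoherent positive semidefinite matrices and noise comparable to the entries, we show that gradient descent remains incoherent and entrywise accurate once $d\ge\exp(C\sqrt{\log n\log 2r})$. The sampling may be adaptive, provided its probabilities are bounded below and known to relative accuracy $d^{-1/2}$. The proof replaces leave-one-out analysis by interpolation between two operator norms. Conversely, for $\log^2n\le r\le d\le n^{1/20}$ and Gaussian noise of that size, this sample size is necessary for **every** estimator, up to the constant in the exponent. The lower bound holds even when an unknown adaptive rule, which may be tuned to the matrix, keeps every sampling probability within a factor $1\pm d^{-100}$ of uniform.

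## 1 Introduction

### 1.1 Matrix completion and entrywise guarantees

Let $M=X^\star X^{\star\top}\in\mathbb R^{n\times n}$ have rank $r$, and suppose that about $d=np$ noisy entries are observed in each row. Ma, Wang, Chi and Chen [MWCC20] studied gradient descent on the least-squares loss in the factor $X$, with no penalty or projection. They proved that no row of the iterates becomes large, a property they called implicit regularization. They also obtained near-optimal error bounds for each entry.

Such bounds matter when the estimate is used to make a decision about one user or one item. In these applications, however, what is sampled often depends on what has already been seen.

### 1.2 Is independence needed?

The proof in [MWCC20] controls row $i$ through an auxiliary run that omits the data of that row. Under independent sampling, this run is independent of the omitted data. Under adaptive sampling it is not, because the omitted data influenced the collection of the rest.

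That paper asks how far its analysis extends beyond independent designs. There are two issues. *Is gradient descent still implicitly regularized when the data are dependent? And can any method retain entrywise accuracy at the same sample size?*

### 1.3 This paper

The answers, stated informally for well-conditioned incoherent matrices and noise comparable to the entries, are as follows.

- **Gradient descent (Theorem 1).** Under adaptive sampling with sufficiently accurate weights, the iterates stay incoherent and converge linearly once $d\ge\exp(C\sqrt{\log n\log 2r})$. For $r=n^{o(1)}$ this requires $n^{1+o(1)}$ samples.
- **All estimators (Theorem 3).** For $r\ge\log^2n$, a slight, unknown dependence can make entrywise recovery impossible when $d\le\exp(c\sqrt{\log n\log r})$.
- **The price of adaptivity (Corollary 1).** For such $r$, relative sampling errors $r^{-C}$, and $r^C\le d\le n^c$, the minimax entrywise error is $r^{\Theta(\log n/\log d)}/\sqrt d$, until it reaches the size of the entries.

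| Sampling | Method | Samples per row | Entrywise error |
|---|---|---|---|
| independent [MWCC20] | gradient descent | $d\gg r^3\log^3n$ | $o(1)$ |
| adaptive, within $1\pm d^{-100}$ of uniform | gradient descent | $d\ge e^{C\sqrt{\log n\log r}}$ | $o(1)$ |
| the same, in the worst case | any | $d\le e^{c\sqrt{\log n\log r}}$ | $\ge 1/4$ |

*Table 1: Results for the class $\mathcal M_r$ of Section 3.3, with unit Gaussian noise and $\log^2n\le r\le d\le n^{1/20}$.*

### 1.4 Notations

The rows of $D\in\mathbb R^{n\times r}$ are $D_i$, and those of $X^\star$ are $x_i$. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius, entrywise maximum and maximum row norms. The entrywise product is $\circ$.

For $2\le q\le\infty$, put $\|D\|_{(q)}=n^{1/2-1/q}(\sum_i\|D_i\|^q)^{1/q}$. Then
$$\|D\|_{\rm F}=\|D\|_{(2)}\le\|D\|_{(q)}\le\|D\|_{(\infty)}=\sqrt n\,\|D\|_{2,\infty}\le n^{1/q}\|D\|_{(q)}.\tag{1}$$
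The same symbol denotes the induced operator norm, with $n\times n$ matrices acting by left multiplication. Constants hidden in $\lesssim$ depend only on the condition number of $M$, and $n$ is sufficiently large.

## 2 Implicit regularization by interpolation: a preview

This section is informal. Consider the fluctuation of the empirical Hessian around its population value. Two bounds on it survive adaptivity. Its $(2)$-norm is about $Kd^{-1/2}$, and its $(\infty)$-norm is about $K$, where $K$ is of order $r$.

The first bound says little about individual rows, and the second is too large to give contraction. Interpolating between them makes the fluctuation small in the $(q)$-norm for $q\asymp\log d/\log K$. Gradient descent therefore contracts in a norm that controls every row up to the factor
$$n^{1/q}=K^{O(\log n/\log d)}.$$

The exponent has a geometric meaning. Around a given row, the graph of observations is a tree to depth of order $\log n/\log d$. If we move the vector at the root, we can preserve every inner product along the tree by rotating its descendants. In high rank, the displacement shrinks by a power of $r$ in each generation. At the leaves it is small enough to be concealed by a slight preference for rows whose earlier noise points in a suitable direction.

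## 3 Main results

### 3.1 Sequential designs

Let $\sigma_{\min}$ and $\sigma_{\max}=\kappa\sigma_{\min}$ be the extreme nonzero eigenvalues of the fixed matrix $M$. Assume
$$\|X^\star\|_{2,\infty}^2\le\nu\sigma_{\min}/n.$$
Necessarily $\nu\ge r$. For a $\mu$-incoherent matrix one may take $\nu=\kappa\mu r$. An *entry* is an unordered pair $e=\{i,j\}$, possibly with $i=j$. Throughout, $2\le d=np\le n$.

**Definition 1.** A *sequential design* is a sequence $(e_s,\omega_s,\varepsilon_s)_{s\le m}$ adapted to a filtration $(\mathcal F_s)$. Round $s$ records $y_s=M_{e_s}+\varepsilon_s$ with weight $\omega_s\in[0,1/p]$, where weight zero means that nothing is observed. We require:

1. $\mathbb E[e^{t\varepsilon_s}\mid\mathcal F_{s-1},e_s,\omega_s]\le e^{\sigma^2t^2/2}$ for all real $t$.
2. For every entry $e$, almost surely,
$$\bar w_e:=\sum_s\mathbb E[\omega_s\mathbf 1\{e_s=e\}\mid\mathcal F_{s-1}]\in[1-\delta,1+\delta].$$

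Afterwards, an adversary who sees everything may change each $y_s$ by at most $\beta$.

**Example 1 ($\delta$-nearly Bernoulli designs).** Each entry is visited once, in an order that may depend on the past. It is revealed with a conditional probability in $[(1-\delta)p,(1+\delta)p]$, and then receives weight $1/p$. With $\delta=0$ and independent noise, this is the model of [MWCC20].

**Example 2 (logged policies).** In each round, any policy draws $e_s$ from a history-dependent distribution $\pi_s\ge p/m$. The weights $\omega_s=1/(m\pi_s(e_s))$ give $\delta=0$.

Let $A_e$ be the symmetric zero-one matrix marking $e$, and put $w=\sum_s\omega_sA_{e_s}$ and $Y=\sum_s\omega_sy_sA_{e_s}$. Up to an additive constant, the weighted least-squares loss and its gradient are
$$f(X)=\tfrac14\sum_{i,j}w_{ij}(XX^\top)_{ij}^2-\tfrac12\langle Y,XX^\top\rangle,\qquad\nabla f(X)=\big(w\circ(XX^\top)-Y\big)X.$$

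**Algorithm 1.** Let $U\Sigma U^\top$ be the top-$r$ eigendecomposition of $Y$. Set $X^0=U\Sigma^{1/2}$ and $X^{t+1}=X^t-\eta\nabla f(X^t)$.

In Example 1, this is exactly the algorithm of [MWCC20].

### 3.2 Upper bounds

For a sufficiently large constant $C_0=C_0(\kappa)$, define
$$K=2\nu+\frac{n\sigma}{\sigma_{\min}},\qquad\xi=\sqrt{\frac{\log n}{d}},\qquad\Lambda=K^{C_0\log n/\log d}.$$

**Theorem 1.** Consider a sequential design with $\Lambda(\delta+\xi)\le1$ and $\beta\le\delta\sigma_{\min}/n$. Let $0<\eta\le1/(2\sigma_{\max})$. With probability $1-O(n^{-10})$, Algorithm 1 satisfies, for all $t\ge0$,
$$\|X^t\|_{2,\infty}^2\le\frac{4\nu\sigma_{\min}}n,$$
$$\|X^tX^{t\top}-M\|_\infty\le\Big(1-\frac{\eta\sigma_{\min}}8\Big)^t\frac{\sigma_{\min}}n+\Lambda(\sigma\xi+\beta).$$
The matrices $X^tX^{t\top}$ converge, and their limit has Frobenius error $\lesssim\sqrt r\,n(\sigma\xi+\beta)$.

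When $\delta\le d^{-1/2}$, the first hypothesis holds for $\log d\ge C\sqrt{\log n\log K}$. When $K$ is bounded and $d$ is a fixed positive power of $n$, the factor $\Lambda$ is a constant. When $\sigma=\beta=0$, recovery is exact.

A larger $\delta$ is allowed if we replace the algorithm by constrained least squares.

**Theorem 2.** Consider a sequential design with $d\ge\max\{\log^2n,K^{C_0}\}$, $\delta\le K^{-C_0}$ and $\beta\le\delta\sigma_{\min}/n$. With probability $1-O(n^{-10})$, every minimizer $X$ of $f$ subject to $\|X\|_{2,\infty}^2\le4\nu\sigma_{\min}/n$ satisfies
$$\|XX^\top-M\|_\infty\le\Lambda(\sigma\xi+\beta).$$

### 3.3 A lower bound for all estimators

Let $\mathcal M_r$ consist of the rank-$r$ positive semidefinite matrices whose diagonal entries equal $\sqrt r$ and whose nonzero eigenvalues lie in $[n/(2\sqrt r),\,2n/\sqrt r]$. Their root-mean-square entry is of order one. They have $\kappa\le4$, and we may take $\nu=n\sqrt r/\sigma_{\min}\le2r$.

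In this subsection, $\beta=0$ and every observation has fresh $\mathcal N(0,\sigma^2)$ noise. An estimator sees the entire history and knows $p,r,\delta,\sigma$. It does not know the sampling rule.

**Theorem 3.** Suppose $\log^2n\le r\le d\le n^{1/20}$, $0<\delta\le1$ and $\sigma>0$. Put
$$\theta=\min\Big\{1,\ \frac{\delta\sigma\,r^{\log n/(40\log d)}}{20\sqrt{rd\log n}}\Big\}.$$
For every estimator $\widehat M$, there are $M\in\mathcal M_r$ and a $\delta$-nearly Bernoulli design such that
$$\mathbb P\big(\|\widehat M-M\|_\infty\ge\theta/4\big)\ge\tfrac12-o(1).$$

The hard design is chosen together with $M$. It uses only past observations, and never sees an observation before deciding to reveal it.

For example, take $\sigma=1$, $r=\lceil\log^2n\rceil$ and $d=r^5$. At $\delta=0$, gradient descent has entrywise error $o(1)$ by [MWCC20]. At $\delta=n^{-1/250}$, no estimator can guarantee error below $1/4$.

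Let $\mathrm{Err}(\delta)$ be the infimum of those $t$ for which some estimator has $\mathbb P(\|\widehat M-M\|_\infty\ge t)\le1/4$ for all $M\in\mathcal M_r$ and all $\delta$-nearly Bernoulli designs.

**Corollary 1.** Let $\sigma=1$ and $\log^2n\le r\le d\le n^{1/20}$. There are absolute constants $C,C_1,c_1>0$ with the following properties.

(a) Fix $a\ge1/2$ and let $\delta=d^{-a}$. If $\log d\ge C\sqrt{\log n\log r}$, the limit of Algorithm 1 has entrywise error at most $d^{-1/4}$ with probability $1-O(n^{-10})$. If $\log d\le\sqrt{\log n\log r/(40(a+2))}$, then $\mathrm{Err}(\delta)\ge1/4$.

(b) If $\delta=r^{-C_1}$ and $r^{C_1}\le d\le n^{c_1}$, then
$$\frac14\min\Big\{1,\frac{r^{\log n/(80\log d)}}{\sqrt d}\Big\}\le\mathrm{Err}(\delta)\le\frac{r^{C\log n/\log d}}{\sqrt d}.$$

*Proof.* On $\mathcal M_r$ we have $K\le6r\le r^2$.

In the first case of (a), $\Lambda\le d^{0.1}$ and $\delta\le\xi\le d^{-0.4}$, so Theorem 1 applies. In the second case,
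$$r^{\log n/(40\log d)}\ge d^{a+2}\ge20d^a\sqrt{rd\log n},$$
so $\theta=1$.

For (b), take $C_1=2C_0$ and $c_1=1/(80(C_1+2))$. Theorem 2 gives the upper bound, and its constraint $\|X\|_{2,\infty}^2\le4\sqrt r$ does not depend on $M$. Theorem 3 gives the lower bound, since $\delta/(20\sqrt{r\log n})\ge r^{-C_1-2}$. ∎

## 4 Related work

**Independent data.** Leave-one-out arguments give entrywise guarantees for spectral methods [AFWZ20] and gradient descent [MWCC20, CLL20]. Recent extensions treat single-index models [Han25] and general low-rank models [CX26, HG26]. Under Bernoulli sampling, Riemannian methods now achieve exact recovery with sample size linear in the rank, up to logarithms [CLY26]. Theorem 1 needs more samples than these results. Theorem 3 shows that, for noisy entrywise recovery in its range of ranks, an increase of this kind is unavoidable.

**Dependent data.** Martingale methods control the incoherence of one-pass algorithms [JKN16], including under adaptive exploration [DLX24]. Those algorithms do not reuse samples. Entrywise bounds are also known for Markov trajectories [SJP23] and random matchings [TCX26]. Deterministic patterns have been handled by convex programming [BJ14] and by explicitly enforcing incoherence [LLR16]. Semi-random patterns have been handled by reweighting [CG18].

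**Lower bounds.** Adaptivity is known to increase coordinatewise error in linear regression [Lat23, LYG+23]. Moitra, Perry and Wein [MPW16] used trees to show that a semi-random adversary changes the threshold for community detection. Example 1 is modeled on the sources of Santha and Vazirani [SV86].

**Borrowed ideas.** Passing from an $L^2$ estimate to an $L^q$ estimate by interpolation and perturbation is classical in elliptic regularity [Mey63]. Row-wise $\ell_q$ norms were used for PCA with independent data in [AFW22]. The region of incoherence and contraction comes from [MWCC20]. The last step in the proof of Theorem 2 is a restricted convexity argument in the style of [KMO10].

## 5 Analysis for the upper bounds

Rescale so that $\sigma_{\min}=1$, and put $S=X^{\star\top}X^\star$. The hypotheses of Theorem 1 imply those of Theorem 2. Indeed, $\Lambda\ge K^{C_0}$, and $d\ge\Lambda^2$ gives $\log d\ge\sqrt{C_0\log n}$. We therefore assume the hypotheses of Theorem 2 throughout.

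Choose a small constant $c=c(\kappa)$, then $c_0$ small in terms of $c$, and finally $C_0$ large. Set $q=c_0\log d/\log K$. Since $K\ge2$ and $\xi^2\le d^{-1/2}$, these choices give
$$q\ge2,\qquad\xi^{2/q}\le cK^{-2},\qquad\delta+\xi\le cK^{-2},\qquad K^{10}n^{1/q}\le c^3\Lambda.\tag{2}$$

### 5.1 Step 1: isolating the randomness

Write
$$w=\mathbf 1\mathbf 1^\top+G+B,\qquad Y=w\circ M+\Xi,\qquad\Xi=\Xi_0+\Xi_1,$$
where $G=w-\bar w$ and $\Xi_0=\sum_s\omega_s\varepsilon_sA_{e_s}$. Then $|B_{ij}|\le\delta$ and $|(\Xi_1)_{ij}|\le\beta w_{ij}$. Put $\tau=n(\sigma\xi+\beta)$, so that $\tau\le K(\delta+\xi)$.

**Lemma 1.** With probability $1-O(n^{-10})$, the following hold for every $i$:
$$\sum_jw_{ij}\le3n,\qquad\sum_j|(\Xi_0)_{ij}|\lesssim n\sigma,\qquad\|G\|\lesssim n\xi,\qquad\|\Xi_0\|\lesssim n\sigma\xi,$$
$$\Big\|\sum_jw_{ij}x_jx_j^\top-S\Big\|\lesssim\nu(\delta+\xi),\qquad\|\Xi\|\lesssim\tau,\qquad\|\Xi X^\star\|_{(\infty)}\lesssim\sqrt\nu\,\tau.$$

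The lemmas of this section are proved in Appendix A. On the event of Lemma 1, the rest of the argument is deterministic.

### 5.2 Step 2: local geometry in the interpolated norm

Define the convex region and the population Hessian
$$\mathcal R=\{X:\|X-X^\star\|_{(\infty)}\le cK^{-2}\},\qquad\mathcal H^\star D=DS+X^\star D^\top X^\star.$$

**Lemma 2.** For $X\in\mathcal R$, the operator $\nabla^2f(X)-\mathcal H^\star$ has $(2)$-norm and $(q)$-norm $\lesssim c/K$. Also $\|Y-M\|_{(q)}\lesssim c/K$.

### 5.3 Step 3: contraction

Call $D$ *nearly horizontal* if its orthogonal projection onto $\mathcal V=\{X^\star A:A^\top=-A\}$ has Frobenius norm at most $\|D\|_{\rm F}/2$. Define
$$N(D)=\|D\|_{(q)}+4\sqrt{\kappa\nu}\,\|D\|_{\rm F}.$$
By (1), $\|D\|_{(q)}\le N(D)\lesssim\sqrt\nu\,\|D\|_{(q)}$.

**Lemma 3.** If $\mathcal H$ is an average of Hessians at points of $\mathcal R$ and $D$ is nearly horizontal, then
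$$N(D-\eta\mathcal HD)\le(1-\eta/8)N(D).$$
Moreover, $\nabla f(X)$ is nearly horizontal for every $X\in\mathcal R$.

Applying this to successive gradients controls the whole trajectory.

**Lemma 4.** Start gradient descent at any $X^0$ with $\|X^0-X^\star\|_{(q)}+\tau\le\alpha$, where $K^4n^{1/q}\alpha\le c^2$. The iterates stay in $\mathcal R$ and converge to a stationary point $X^\infty$, with
$$\|X^t-X^\infty\|_{(q)}\lesssim(1-\eta/8)^tK\alpha.$$
For some orthogonal $O$, the point $\widehat X=X^\infty O$ lies in $\mathcal R$ and satisfies
$$\|\widehat X-X^\star\|_{(q)}\lesssim K\tau,\qquad\|\widehat X-X^\star\|_{\rm F}\lesssim\sqrt r\,\tau.$$

### 5.4 Step 4: spectral initialization

**Lemma 5.** For some orthogonal $O$, the initial point of Algorithm 1 satisfies $\|X^0O-X^\star\|_{(q)}\lesssim K^2(\delta+\xi)$.

### 5.5 Proofs of Theorems 1 and 2

If $X$ and $X'$ have $(\infty)$-norm at most $2\sqrt\nu$, as all points of $\mathcal R$ do, then
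$$\|XX^\top-X'X'^\top\|_\infty\le4\sqrt\nu\,n^{1/q-1}\|X-X'\|_{(q)}.\tag{3}$$

*Proof of Theorem 1.* Gradient descent commutes with right multiplication by orthogonal matrices, so we may take $O=I$ in Lemma 5. By (2) and $\Lambda(\delta+\xi)\le1$, Lemma 4 applies with $\alpha\asymp K^2(\delta+\xi)$.

Membership in $\mathcal R$ gives the incoherence bound. Applying (3) to the pairs $(X^t,X^\infty)$ and $(\widehat X,X^\star)$ gives
$$\|X^tX^{t\top}-M\|_\infty\lesssim n^{1/q-1}\big[(1-\eta/8)^tK^4(\delta+\xi)+K^2\tau\big].$$
The entrywise claim now follows from (2). The Frobenius claim follows from the last bound of Lemma 4. ∎

*Proof of Theorem 2.* Every feasible point has entrywise error at most $5\nu/n$. If $K^4n^{1/q}\tau>c^2$, this is at most $\Lambda\tau/n$ by (2), and we are done.

Otherwise apply Lemma 4 with $X^0=X^\star$ and $\alpha=\tau$. It gives a feasible stationary point $\widehat X$, which has the required error by (3). We show that every constrained minimizer is a rotation of $\widehat X$.

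Take a feasible $X$ and rotate it to be closest to $\widehat X$. Put
$$D=X-\widehat X,\qquad\Delta=XX^\top-\widehat X\widehat X^\top,\qquad W=Y-w\circ(\widehat X\widehat X^\top).$$
Stationarity says that $W\widehat X=0$. Hence
$$4\big(f(X)-f(\widehat X)\big)=\|\Delta\|_{\rm F}^2+\sum_{i,j}(w_{ij}-1)\Delta_{ij}^2-2\langle W,DD^\top\rangle.$$
We have $\|W\|\le\|\Xi\|+3n\|\widehat X\widehat X^\top-M\|_\infty\lesssim c$, so the last term is $O(c)\|D\|_{\rm F}^2$.

For the middle term, expand the square of $\Delta_{ij}=D_i\cdot\widehat X_j+\widehat X_i\cdot D_j+D_i\cdot D_j$.

- The squares of the first two summands contribute $O(c)\|D\|_{\rm F}^2$. Indeed, Lemma 1 and $\widehat X\in\mathcal R$ give $\|\sum_j(w_{ij}-1)\widehat X_j\widehat X_j^\top\|\lesssim c$.
- Every other product contains both $D_i$ and $D_j$. By (F2) in Appendix A, it contributes $O(\|G+B\|\nu/n)\|D\|_{\rm F}^2=O(c)\|D\|_{\rm F}^2$.

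Finally, (F4) gives $\|\Delta\|_{\rm F}^2\ge\|D\|_{\rm F}^2/2$. Thus $f(X)>f(\widehat X)$ unless $D=0$. ∎

## 6 Analysis for the lower bound

For unit vectors $z=(z_1,\dots,z_n)$ in $\mathbb R^r$, let $M(z)_{ij}=\sqrt r\,z_i\cdot z_j$. View the set $\Omega$ of revealed entries as a graph on $[n]$. Fix unit vectors $a,a'$ with $\|a-a'\|=\theta$, and set
$$k=\Big\lfloor\frac{\log n}{4\log(4d)}\Big\rfloor-1\ \ge\ \frac{\log n}{8\log d}.$$
We construct two experiments whose data have almost the same law, but whose matrices differ in row 1.

### 6.1 Step 1: the order of visits

Both experiments visit the entries in three stages, with ties broken by a fixed rule.

1. Explore from vertex 1 by breadth-first search. Starting with $V_0=\{1\}$, visit all entries touching $V_0,\dots,V_{k-1}$, where $V_t$ is the set of vertices at distance $t$. This determines $V_k$. Let $J$ be the set of vertices not yet reached.
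2. Visit all remaining entries except those between $V_k$ and $J$.
3. Visit the entries between $V_k$ and $J$. The vertices of $J$ reached in this stage are called *leaves*.

The order is a function of $\Omega$, so the observed history is a function of $(\Omega,y)$.

In **experiment A**, $u_1=a$ and $u_2,\dots,u_n$ are independent uniform unit vectors. The matrix is $M(u)$, and every entry is revealed with probability $p$.

### 6.2 Step 2: a deformation that preserves the prior

For non-antipodal unit vectors $b,b'$, let $Q(b,b')$ be the rotation in their plane that takes $b$ to $b'$ and fixes the orthogonal complement. Set $Q(b,b)=I$. If $\Pi$ projects onto that plane, then
$$\|Q(b,b')x-x\|=\|b'-b\|\,\|\Pi x\|.\tag{4}$$

Given $\Omega$ and a configuration $z$ with $z_1=a'$, define $u=\Psi_\Omega(z)$ as follows. Set $u_1=a$. Going down the breadth-first tree to depth $k+1$, set
$$u_j=Q(z_v,u_v)z_j\quad\text{when }v\text{ is the parent of }j.$$
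For all other vertices set $u_j=z_j$. By (4), no displacement exceeds $\theta\le1$, so the rotations are well defined.

The deformation has two properties.

- It preserves inner products along tree edges, because one rotation takes $(z_v,z_j)$ to $(u_v,u_j)$.
- For fixed $\Omega$, it is a bijection preserving the product uniform measure on coordinates $2,\dots,n$. Each coordinate is rotated by a matrix that depends only on its ancestors.

### 6.3 Step 3: concealing the deformation

In **experiment B**, $z_1=a'$ and the other $z_j$ are independent uniform unit vectors. The matrix is $M(z)$. Stages 1 and 2 use probability $p$.

After these stages, $u_v$ is determined for $v\in V_k$. For $v\in V_k$ and $j\in J$, define
$$L_{vj}=\prod_{l\in J\setminus\{j\}:\ \{j,l\}\in\Omega}\frac{\varphi\big(y_{jl}-\sqrt r\,(Q(z_v,u_v)z_j)\cdot z_l\big)}{\varphi\big(y_{jl}-\sqrt r\,z_j\cdot z_l\big)},$$
where $\varphi$ is the $\mathcal N(0,\sigma^2)$ density. Stage 3 reveals $\{v,j\}$ with probability $p\bar L_{vj}$, where $\bar L_{vj}$ is $L_{vj}$ clipped to $[1-\delta,1+\delta]$. For each fixed $z$, this is a $\delta$-nearly Bernoulli design.

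**Lemma 6.** In experiment B, the following hold with probability $1-o(1)$.

(i) The ball of radius $k+1$ around vertex 1 has at most $2n^{1/4}$ vertices. Apart from loops, it induces a tree.

(ii) $\bar L_{vj}=L_{vj}$ for all $v\in V_k$ and $j\in J$.

(iii) $p\,\big|\sum_{v\in V_k,\,j\in J}(L_{vj}-1)\big|=o(1)$.

The proof is in Appendix B.

### 6.4 Step 4: proof of Theorem 3

Let $P_A$ be the law of $(u,\Omega,y)$ in experiment A. Let $P_B$ be the law of $(\Psi_\Omega(z),\Omega,y)$ in experiment B. Since $\Psi_\Omega$ preserves the prior, their density ratio is
$$\frac{dP_B}{dP_A}=\prod_{e\in\Omega}\frac{\varphi(y_e-M(z)_e)}{\varphi(y_e-M(u)_e)}\ \prod_{\{v,j\}\in\Omega}\bar L_{vj}\ \prod_{\{v,j\}\notin\Omega}\frac{1-p\bar L_{vj}}{1-p}.$$
Here $z=\Psi_\Omega^{-1}(u)$, and the last two products run over the entries of stage 3.

Work on the event of Lemma 6. The matrices $M(z)$ and $M(u)$ agree on loops, on tree edges, and on entries with both ends outside the ball. Every other revealed entry joins a leaf $j$ to a vertex $l$ outside the ball, where $u_l=z_l$.

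If $v$ is the parent of $j$, these entries contribute exactly $1/L_{vj}$ to the first product. The first two products therefore cancel. Using $\log(1+x)\le x$ in the third, we obtain
$$\log\frac{dP_B}{dP_A}\le-\frac p{1-p}\sum_{\{v,j\}\notin\Omega}(L_{vj}-1)\le2p\Big(\Big|\sum_{v,j}(L_{vj}-1)\Big|+2n^{1/4}\Big)=o(1).$$
Consequently,
$$\mathrm{TV}(P_A,P_B)=\mathbb E_B(1-dP_A/dP_B)_+=o(1).\tag{5}$$

It remains to separate the matrices. For a fixed unit vector $b$ and $j\ge2$, the variable $\sqrt r\,b\cdot z_j$ has second moment one and fourth moment at most three. By the Paley–Zygmund inequality, its absolute value exceeds $1/2$ with probability at least $3/16$.

Hence, with probability $1-o(1)$, a constant fraction of the indices satisfy $\sqrt r\,|(a-a')\cdot z_j|\ge\theta/2$. One of them lies outside the ball, so $\|M(z)-M(u)\|_\infty\ge\theta/2$. Together with (5), this gives, for every estimator,
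$$\mathbb P_A\big(\|\widehat M-M(u)\|_\infty\ge\theta/4\big)+\mathbb P_B\big(\|\widehat M-M(z)\|_\infty\ge\theta/4\big)\ge1-o(1).$$

Since $r\le n^{1/20}$, the matrix Chernoff inequality [Tro12] puts all eigenvalues of $\sum_jz_jz_j^\top$ in $[n/(2r),2n/r]$ with probability $1-o(1)$. The same holds for $u$ in experiment A. Thus the true matrix in each experiment belongs to $\mathcal M_r$ with probability $1-o(1)$.

Take the experiment with the larger error probability. By averaging, some fixed configuration gives a matrix in $\mathcal M_r$ and a design with error probability at least $1/2-o(1)$. ∎

## 7 Discussion

Implicit regularization persists without independence at a moderately larger sample size. For ranks at least $\log^2n$, no estimator can avoid such an increase in the worst case. Several questions remain.

- **Small rank.** Theorems 1 and 2 hold for every rank, but Theorem 3 needs $r\ge\log^2n$. We do not know the threshold for bounded rank.
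- **Sharp exponents.** The upper and lower bounds have different constants in the exponent.
- **Larger sampling errors.** The upper bound in Corollary 1(b) uses constrained least squares. For Algorithm 1 we need the stronger condition $\delta\le1/\Lambda$.
- **Logged policies.** The lower bound uses an adaptive order of visits and an unknown rule. It does not apply to Example 2, where one-pass methods can use the order of arrival.

## A Proofs for the upper bounds

We use five standard facts.

**(F1) Schur test.** Suppose $\|(\mathcal AD)_i\|\le\sum_ja_{ij}(\|D_i\|+\|D_j\|)$, where $a$ is symmetric and nonnegative with row sums at most $R$. Then $\|\mathcal A\|_{(q)}\le2R$ for every $q$.

**(F2)** For vectors $P_i,Q_j$ and any matrix $H$,
$$\Big|\sum_{i,j}H_{ij}\langle P_i,Q_j\rangle\Big|\le\|H\|\Big(\sum_i\|P_i\|^2\Big)^{1/2}\Big(\sum_j\|Q_j\|^2\Big)^{1/2}.$$
We apply this to tensor products of rows. In particular, it gives $\|H\circ M\|\le\|H\|\nu/n$.

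**(F3) Riesz–Thorin theorem for mixed norms [BP61].** We have $\|\mathcal A\|_{(q)}\le2\|\mathcal A\|_{(2)}^{2/q}\|\mathcal A\|_{(\infty)}^{1-2/q}$. The factor 2 allows for real scalars.

**(F4) [TBS+16, Lemma 5.4].** With the minimum taken over orthogonal $O$,
$$\|XX^\top-X'X'^\top\|_{\rm F}^2\ge2(\sqrt2-1)\,\sigma_r^2(X')\min_O\|XO-X'\|_{\rm F}^2.$$

**(F5) Matrix Bernstein inequality for martingales [Tro11, Tro12].** Let $Z_s$ be symmetric $h\times h$ martingale differences. Suppose $\mathbb E[(\pm Z_s)^l\mid\mathcal F_{s-1}]\preceq\frac{l!}2R^{l-2}T_s$ for all $l\ge2$, where the $T_s$ are predictable and $\|\sum_sT_s\|\le v$. Then
$$\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge t\Big)\le2h\exp\Big(-\frac{t^2}{2v+2Rt}\Big).$$

### A.1 Proof of Lemma 1

Let $C_e$ be fixed symmetric matrices of size at most $2n$, with $\|C_e\|\le R$ and $\|\sum_eC_e^2\|\le nR^2$. Definition 1 gives
$$\sum_s\mathbb E[\omega_s^2C_{e_s}^2\mid\mathcal F_{s-1}]\preceq\frac1p\sum_e\bar w_eC_e^2\preceq\frac{2nR^2}pI.$$
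Let $\chi_s$ be one of $1$, $\varepsilon_s/\sigma$ or $|\varepsilon_s|/\sigma$. Conditional sub-Gaussianity shows that the centered terms $\omega_s\chi_sC_{e_s}$ satisfy (F5), with scale $O(R/p)$ and variance $O(nR^2/p)$. With probability $1-O(n^{-11})$, their sum therefore has norm
$$\lesssim R\Big(\sqrt{\frac{n\log n}p}+\frac{\log n}p\Big)\lesssim Rn\xi.$$

Taking $C_e=A_e$, for which $\sum_eA_e^2=nI$, bounds $\|G\|$ and $\|\Xi_0\|$. For the bounds on row $i$, let $C_e$ vanish unless $e=\{i,j\}$, and make the following choices.

- $C_e=1$ gives both row sums. Their predictable parts are at most $2n$ and $O(n\sigma)$.
- $C_e=x_jx_j^\top$ gives $\|\sum_jG_{ij}x_jx_j^\top\|\lesssim\nu\xi$. The contribution of $B$ is at most $\nu\delta$.
- The symmetric dilation of $x_j$ gives $\|(\Xi_0X^\star)_i\|\lesssim\sqrt{\nu/n}\;n\sigma\xi$.

Take a union bound over $i$. Finally, $\Xi_1$ is symmetric with absolute row sums at most $3n\beta$. This gives the stated bounds for $\Xi$. ∎

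### A.2 Proof of Lemma 2

The $i$th row of $\nabla^2f(X)D$ is
$$\sum_jw_{ij}\big[(D_i\cdot X_j)X_j+(X_i\cdot D_j)X_j+(X_i\cdot X_j-M_{ij})D_j\big]-(\Xi D)_i.$$
For $X\in\mathcal R$, apply (F1) with $a_{ij}\asymp w_{ij}c\sqrt\nu/(nK^2)$. It shows that $\nabla^2f(X)-\nabla^2f(X^\star)$ has norm $\lesssim c/K$ for every exponent.

Put $(\mathcal A_HD)_i=\sum_jH_{ij}(x_i\cdot D_j)x_j$. Then
$$\nabla^2f(X^\star)-\mathcal H^\star=\Gamma+(\mathcal A_B-\Xi_1)+(\mathcal A_G-\Xi_0),$$
where $\Gamma$ multiplies row $i$ by $\sum_jw_{ij}x_jx_j^\top-S$. By Lemma 1 and (F1), the first two terms have norm $\lesssim\nu(\delta+\xi)\le c/K$ for every exponent.

For the third term, note that
$$\langle D',\mathcal A_GD\rangle=\sum_{i,j}G_{ij}\langle x_i\otimes D'_i,\,D_j\otimes x_j\rangle.$$
Thus (F2) and Lemma 1 give $\|\mathcal A_G-\Xi_0\|_{(2)}\lesssim K\xi$. The absolute row sums of $G$ are at most $5n$, so $\|\mathcal A_G-\Xi_0\|_{(\infty)}\lesssim K$. By (F3) and (2),
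$$\|\mathcal A_G-\Xi_0\|_{(q)}\lesssim K\xi^{2/q}\le c/K.$$

Similarly, $Y-M=(B\circ M+\Xi_1)+(G\circ M+\Xi_0)$. The first part has norm $\lesssim\nu\delta$ by (F1). The second has $(2)$-norm $\lesssim K\xi$ and $(\infty)$-norm $\lesssim K$, so (F3) applies again. ∎

### A.3 Proof of Lemma 3

The self-adjoint operator $\mathcal H^\star$ vanishes on $\mathcal V$. The complement $\mathcal V^\perp$ consists of those $D$ for which $X^{\star\top}D$ is symmetric. On it,
$$\langle D,\mathcal H^\star D\rangle=\operatorname{tr}(DSD^\top)+\|X^{\star\top}D\|_{\rm F}^2,$$
so the eigenvalues there lie in $[1,2\kappa]$. For nearly horizontal $D$ and $\eta\le1/(2\kappa)$, it follows that
$$\|D-\eta\mathcal H^\star D\|_{\rm F}\le\big(\tfrac14+\tfrac34(1-\eta)^2\big)^{1/2}\|D\|_{\rm F}\le(1-\eta/2)\|D\|_{\rm F}.$$
Directly from the definition of $\mathcal H^\star$,
$$\|D-\eta\mathcal H^\star D\|_{(q)}\le(1-\eta)\|D\|_{(q)}+\eta\sqrt{\kappa\nu}\,\|D\|_{\rm F}.$$
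Together these give $N(D-\eta\mathcal H^\star D)\le(1-\eta/4)N(D)$. For small $c$, Lemma 2 gives $N((\mathcal H-\mathcal H^\star)D)\le N(D)/8$. This proves the contraction.

By rotation invariance, $\langle\nabla f(X),XA\rangle=0$ for every skew-symmetric $A$. Since $\sigma_r(X^\star)=1$,
$$|\langle\nabla f(X),X^\star A\rangle|\le\|\nabla f(X)\|_{\rm F}\,\|X-X^\star\|_{\rm F}\,\|X^\star A\|_{\rm F}.$$
The middle factor is below $1/2$ on $\mathcal R$, so the gradient is nearly horizontal. ∎

### A.4 Proof of Lemma 4

Write $g^t=\nabla f(X^t)$. By (1), $X^0\in\mathcal R$. We have $\nabla f(X^\star)=-\Xi X^\star$, and Hessians on $\mathcal R$ have $(q)$-norm $\lesssim\sqrt\nu$. Hence $N(g^0)\lesssim K\alpha$.

Suppose $X^0,\dots,X^t\in\mathcal R$. For $s<t$ we have $g^{s+1}=g^s-\eta\mathcal H_sg^s$, where $\mathcal H_s$ averages the Hessian along the segment from $X^s$ to $X^{s+1}$. Lemma 3 gives $N(g^s)\le(1-\eta/8)^sN(g^0)$ for $s\le t$. Therefore
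$$\|X^{t+1}-X^\star\|_{(q)}\le\alpha+8N(g^0)\lesssim K\alpha.$$
By (1) and the assumption on $\alpha$, $X^{t+1}\in\mathcal R$. Induction and summation of the geometric series prove convergence at the stated rate.

Choose $O$ to minimize $\|X^\infty O-X^\star\|_{\rm F}$. Since $\sigma_r(X^\infty)\ge1/2$,
$$\|O-I\|\le2\|X^\infty O-X^\infty\|_{\rm F}\le4\|X^\infty-X^\star\|_{\rm F}.$$
Thus $D=\widehat X-X^\star$ satisfies $\|D\|_{(\infty)}\lesssim n^{1/q}K^2\alpha$, and $\widehat X\in\mathcal R$.

Optimality of $O$ makes $X^{\star\top}D$ symmetric, so $D\in\mathcal V^\perp$. Stationarity gives $\mathcal HD=\Xi X^\star$, where $\mathcal H$ averages the Hessian between $X^\star$ and $\widehat X$. By Lemma 3,
$$N(D)\le(1-\eta/8)N(D)+\eta N(\Xi X^\star).$$
Hence $N(D)\lesssim K\tau$. Finally, Lemma 2 gives $\langle D,\mathcal HD\rangle\ge\|D\|_{\rm F}^2/2$, so $\|D\|_{\rm F}\le2\|\Xi X^\star\|_{\rm F}\lesssim\sqrt r\,\tau$. ∎

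### A.5 Proof of Lemma 5

Put $E=Y-M$. Lemma 1 and (F2) give
$$\|E\|\lesssim K(\delta+\xi),\qquad\|EX^\star\|_{(\infty)}\lesssim\sqrt\nu\,K(\delta+\xi).$$
For the second bound, note that row $i$ of $((w-\mathbf 1\mathbf 1^\top)\circ M)X^\star$ is $(\sum_jw_{ij}x_jx_j^\top-S)x_i$.

By Weyl's inequality, $\|X^0X^{0\top}-M\|\le2\|E\|$ and $I/2\preceq X^{0\top}X^0\preceq2\kappa I$. Let $X=X^0O$ be the rotation closest to $X^\star$, and put $D=X-X^\star$. Then (F4) gives $\|D\|_{\rm F}\lesssim\sqrt r\,\|E\|$.

The eigenvector equation $YX=XX^\top X$ rearranges to
$$D(X^\top X)=-X^\star D^\top X+EX^\star+ED.$$
Taking $(q)$-norms and using Lemma 2,
$$\|D\|_{(q)}\lesssim\sqrt\nu\,\|D\|_{\rm F}+\|EX^\star\|_{(\infty)}+(c/K)\|D\|_{(q)}.$$
Absorb the last term into the left side and use $r\le\nu\le K$. ∎

## B Proof of Lemma 6

**Part (i).** Each entry is visited once and revealed with conditional probability at most $2p$. We may therefore couple $\Omega$ to lie inside an independent random graph with edge probability $2p$.

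Since $d\ge\log^2n$, all degrees in the larger graph are at most $4d$ with probability $1-o(1)$. Its ball of radius $k+1$ then has at most $2(4d)^{k+1}\le2n^{1/4}$ vertices.

Conditionally on the breadth-first tree of that ball, every other pair in it is present with probability at most $2p$. The probability of an extra edge is thus $O(n^{1/2}p)=o(1)$. Both properties pass to $\Omega$.

**Part (ii).** The graph of stage 1 is independent of $z$. Consider a vertex $j$ at depth between $1$ and $k$, with parent $v$. Given this graph and the vectors of its ancestors, $z_j$ is uniform and the plane of $Q(z_v,u_v)$ is fixed. Its projection $\Pi$ satisfies
$$\mathbb P(\|\Pi z_j\|^2>t)=(1-t)^{r/2-1}.$$
At $t=6\log n/r$, this is at most $n^{-2}$. Also $\sqrt t\le r^{-1/5}$ for large $n$, because $r\ge\log^2n$. By (4) and a union bound, with probability $1-o(1)$,
$$\|u_v-z_v\|\le\theta r^{-k/5}\le\theta r^{-\log n/(40\log d)}\qquad\text{for all }v\in V_k.\tag{6}$$

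Now condition on $z$ and on the graph of stages 1 and 2. Assume that (6) holds and that all degrees in this graph are at most $4d$. The noises of stage 2 remain independent Gaussians, so
$$L_{vj}=\exp(h_{vj}g_{vj}-h_{vj}^2/2),\qquad g_{vj}\sim\mathcal N(0,1).$$
Here $\sigma h_{vj}$ is the Euclidean norm of the mean shifts in the definition of $L_{vj}$. By (4), (6) and the choice of $\theta$,
$$h_{vj}\le\frac{\sqrt{4dr}\,\|u_v-z_v\|}\sigma\le\frac\delta{10\sqrt{\log n}}.$$
With probability $1-o(1)$, all $|g_{vj}|$ are at most $3\sqrt{\log n}$. Then $|\log L_{vj}|\le\delta/3$, and no clipping occurs.

**Part (iii).** Under the same conditioning, $L_{vj}$ has mean one and variance $e^{h_{vj}^2}-1\le1$. For fixed $v$, the variables $L_{vj}$ and $L_{vj'}$ use disjoint noises unless $j$ and $j'$ are equal or adjacent. Hence $\operatorname{Var}(\sum_jL_{vj})\le5nd$. Since $|V_k|\le n^{1/4}$ and $d\le n^{1/20}$,
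$$\mathbb E\Big[p\,\Big|\sum_{v,j}(L_{vj}-1)\Big|\Big]\le\frac dn\,n^{1/4}\sqrt{5nd}=\sqrt5\,d^{3/2}n^{-1/4}=o(1).$$
Markov's inequality completes the proof. ∎
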